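\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\Ninf}{\mathcal N_\infty}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Zero--One Law for the Nystr\"om Method\\
without a Lower Bound on the Design Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dommel's bound on the maximal marginal degrees of freedom shows that the
Nystr\"om method runs in almost linear time if the radial kernel is infinitely
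smooth and the design density on a cube is bounded away from zero. We determine
when the hypothesis on the density can be dropped, for scale mixtures of
Gaussian kernels with spectral density $S$.

The maximal marginal degrees of freedom stay subpolynomial for all positive
densities if and only if the kernel is analytic. The Nystr\"om method has a
different threshold and, under a mild regularity assumption, obeys a zero--one
law. If $\liminf_{N}\int_{\ln N}^{N}\ln(1/S(r))\,r^{-2}dr>0$, then $n^{a}$
uniformly sampled centers give the error $n^{a-1}$, for every $a\in(0,1)$ and
every compactly supported density. Otherwise there is a continuous density with
a single zero for which a nearly parametric error requires $n^{1-o(1)}$ centers
for infinitely many $n$. The critical decay is
$\ln(1/S(r))\asymp r/(\ln r\cdot\ln\ln r\cdot\ln\ln\ln r\cdots)$.
\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) with $n$ observations takes $\mathcal O(n^3)$
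operations. The Nystr\"om method (cf.\ Williams and Seeger~\cite{WS}) restricts
the estimator to the span of $m$ kernel functions, whose centers are drawn
uniformly from the data, and takes $\mathcal O(nm^2)$ operations. By
Bach~\cite{Bach} and Rudi et al.~\cite{RCR}, it retains the accuracy of KRR once
$m$ exceeds, up to a logarithm, the \emph{maximal marginal degrees of freedom}
\begin{equation}\label{eq:ninf}
\Ninf(\lambda)\coloneqq\sup_{x\in\X}\langle k_x,(\lambda+L_k)^{-1}k_x\rangle_k .
\end{equation}
Here $L_k$ is the integral operator of the kernel $k$ and the design density
$p$, and $\lambda$ is the regularization parameter.

Dommel~\cite{Dommel} bounds \eqref{eq:ninf} for radial kernels on a cube (see
also Dommel and Pichler~\cite{DP} for the Gaussian kernel). His theorem gives
$\Ninf(\lambda)=\lambda^{-o(1)}$ for infinitely smooth kernels, and
$\Ninf(\lambda)=\mathcal O(\ln^{2d}\lambda^{-1})$ for analytic ones. Two
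consequences follow: the Nystr\"om method takes almost linear time, and $\lambda$
may be chosen far below $1/n$. The proof divides by $p$ and therefore requires
$\inf p>0$.

This hypothesis might appear to be technical, because smooth kernels have good
low rank approximations under every design (cf.\ Belkin~\cite{Belkin} and Janz
et al.~\cite{JAT}). Uniformly sampled centers, however, miss regions of small
mass. Yang et al.~\cite{YPW} illustrate this with kernel matrices and designs
that change with $n$. A gap between the centers is harmless if the kernel can
extrapolate into it. Kernels of finite smoothness cannot (cf.\ Vazquez and
Bect~\cite{VB}), whereas analytic kernels can (cf.\ Yarotsky~\cite{Yarotsky});
Karvonen and Oates~\cite{KO} give a recent account, which includes Gevrey
kernels. To our knowledge, it has not been determined for which kernels random
centers from every fixed density suffice.

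This paper settles the question for completely monotone outer functions. One
might expect the answer to be analyticity or quasi-analyticity. Analyticity is
indeed the exact condition for the bound on $\Ninf$. For the Nystr\"om method
the exact condition lies strictly between the two. It is determined by the
spectral density $S$ through
\begin{equation}\label{eq:Lambda}
\Lambda\coloneqq\liminf_{N\to\infty}\int_{\ln N}^{N}\ln\frac1{S(r)}\,\frac{dr}{r^2}.
\end{equation}
Up to constants, $\Lambda$ is the distance over which $m$ centers extrapolate
with an error below every power of $m$. Leave aside kernels whose spectral decay
oscillates, for which we give a separate criterion. If $\Lambda>0$, no
hypothesis on the density or on the shape of its support is needed. If
$\Lambda=0$, a single zero of the density can make the Nystr\"om method
essentially as expensive as KRR, even for an infinitely smooth kernel.

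The tools come from the theory of quasi-analytic functions. The stepwise
propagation of smallness in Section~\ref{sec:prop} follows ideas of
Bang~\cite{Bang} and Beurling~\cite{Beurling}. The closest result is the Remez
inequality for Denjoy--Carleman classes of Nazarov et al.~\cite{NSV}, whose Bang
degree is defined by a truncated sum similar to \eqref{eq:Gamma} below. Cutoff
functions built by repeated convolution are classical (cf.\
H\"ormander~\cite[Section~1.3]{Hormander}). We use them to show that Nystr\"om
estimators are analytic in a gap of the design, with a bound polynomial in $m$.
This leads to a lower bound on the prediction error itself.

\paragraph{Outline of the paper.}
Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} states the results
and Section~\ref{sec:4} discusses their scope. All proofs are in
Section~\ref{sec:5}.

\section{Preliminaries and notation}\label{sec:2}

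We write $|x|$ for the Euclidean norm, $B_\delta$ for the open ball of radius
$\delta$ about the origin, $\vol$ for the Lebesgue measure, and $|E|$ for the
length of a subset $E$ of a line. The design space is a cube $\X=[-D,D]^d$, and
the design measure $P$ has a density $p$ on $\X$. As $D$ is arbitrary and $p$
may vanish, this covers every bounded domain. The constants $c,C>0$ may change
from line to line.

Throughout, the kernel is
\begin{equation}\label{eq:kernel}
k(x,y)=\phi\big(d^{-1}|x-y|^2\big),\qquad \phi(w)=\int e^{-sw}\,\eta(ds),
\end{equation}
with a probability measure $\eta$ on $(0,\infty)$. By
Schoenberg~\cite{Schoenberg}, these are the continuous outer functions with
$\phi(0)=1$ and $\phi(\infty)=0$ that give a positive definite kernel in every
dimension. They include the Gaussian, inverse multiquadric and Mat\'ern kernels.
We have $k(x,y)=\int e^{i\xi\cdot(x-y)}S(|\xi|)\,d\xi$ with
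\begin{equation}\label{eq:S}
S(r)=\int\Big(\frac d{4\pi s}\Big)^{d/2}e^{-dr^2/(4s)}\,\eta(ds).
\end{equation}
Put $W\coloneqq\ln(1/S)$. This function is continuous, increases strictly to
infinity and satisfies $W(r)\le Cr^2$ for $r\ge1$. Its inverse on
$[W(1),\infty)$ is denoted by $R$. We call $k$ \emph{analytic} if
$\liminf_{r\to\infty}W(r)/r>0$. This is the usual spectral form of the condition
that $\phi$ is analytic near $[0,1]$, which is Assumption~2 of~\cite{Dommel}.

The reproducing kernel Hilbert space $\Hk$ on $\R^d$ consists of the real
functions $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ with
$\|f\|_k^2=\int|\hat f(\xi)|^2e^{W(|\xi|)}d\xi<\infty$. They satisfy
$\sup|f|\le\int|\hat f|\le\|f\|_k$. Let $k_x\coloneqq k(\cdot,x)$. The operator
$L_k$ on $\Hk$ has the quadratic form $\|f\|_{L^2(P)}^2$, and hence
\begin{equation}\label{eq:var}
\Ninf(\lambda)=\sup_{x\in\X}\ \sup_{f\ne0}
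\frac{f(x)^2}{\|f\|_{L^2(P)}^2+\lambda\|f\|_k^2}\le\frac1\lambda .
\end{equation}

The data are i.i.d.\ pairs $(x_i,y_i)$ with $x_i\sim P$ and $y_i=f_0(x_i)+e_i$,
where $f_0\in\Hk$, $\mathbb E(e_i\mid x_i)=0$ and
$\mathbb E(e_i^2\mid x_i)\le\sigma^2$. By exchangeability we may take
$x_1,\dots,x_m$ as the centers. The Nystr\"om estimator $f_{\lambda,m}$ minimizes
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_k^2
\quad\text{over}\quad
H_m\coloneqq\operatorname{span}\{k_{x_1},\dots,k_{x_m}\}.
\]
We say that the method is \emph{almost linear for $p$} if, for every
$a\in(0,1)$, every $f_0$ and every noise as above, the choice
$m=\lceil n^a\rceil$, $\lambda=m/n$ gives
$\|f_{\lambda,m}-f_0\|_{L^2(P)}^2=\mathcal O(n^{a-1})$ in probability. With the
orthogonal projection $\Pi_m$ onto $H_m$, we set
\[
\varepsilon_m\coloneqq\sup_{x\in\supp P}\|k_x-\Pi_mk_x\|_k .
\]
This is the largest value on $\supp P$ of a function with $\|f\|_k\le1$ that
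vanishes at the centers.

We use two known inequalities. Let $L_k^D$ be the operator with quadratic form
$\frac1n\sum_{i\le n}f(x_i)^2$. By Rudi et al.~\cite[Proposition~8]{RCR}, for
$0<\lambda\le\|L_k\|$ and with probability at least $1-2/n$,
\begin{equation}\label{eq:conc}
\Theta_n(\lambda)\coloneqq
\big\|(\lambda+L_k)^{-\frac12}(L_k-L_k^D)(\lambda+L_k)^{-\frac12}\big\|
\le\frac{2\beta(1+\Ninf(\lambda))}{3n}+\sqrt{\frac{2\beta\Ninf(\lambda)}n},
\end{equation}
where $\beta=\ln(4n/\lambda)$. Next, let $Q$ be a real polynomial, $I$ a segment
and $E\subset I$ a set with $|E|\ge(1-b)|I|$, where $0\le b<1$. The inequality
of Remez~\cite{Remez} gives
\begin{equation}\label{eq:remez}
\sup_I|Q|\le\Big(\frac{1+\sqrt b}{1-\sqrt b}\Big)^{\deg Q}\sup_E|Q| .
\end{equation}

\section{Main results}\label{sec:3}

The main theorem excludes only those kernels \eqref{eq:kernel} whose spectral
decay alternates forever between exponential and subexponential.

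\begin{assumption}\label{asu}
Either $k$ is analytic, or $W(r)/r\to0$ as $r\to\infty$.
\end{assumption}

\begin{thm}[Zero--one law]\label{thm:main}
Let $k$ satisfy Assumption~\ref{asu}, and let $\Lambda$ be as in
\eqref{eq:Lambda}.
\begin{enumerate}
\item If $\Lambda>0$, the Nystr\"om method is almost linear for every density on
$\X$. Moreover, for every $A>0$ we have $\varepsilon_m\le m^{-A}$ with
probability tending to one.
\item If $\Lambda=0$, there is a continuous density on $\X$, positive except at
the origin, with the following property. Let $f_0=k(\cdot,0)$, $a\in(0,1)$ and
$b>0$. Along a sequence of sample sizes $n\to\infty$, and with probability
tending to one,
\begin{equation}\label{eq:lower}
\inf_{m\le\lceil n^a\rceil}\ \inf_{\lambda\ge n^{-b}}
\|f_{\lambda,m}-f_0\|_{L^2(P)}^2\ge n^{-a-o(1)} .
\end{equation}
This holds for every noise, including $e_i=0$.
\end{enumerate}
\end{thm}

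\begin{rem}
In case (ii), the error $n^{-1+o(1)}$ requires $n^{1-o(1)}$ centers for
infinitely many $n$, so that $nm^2=n^{3-o(1)}$. This is what the trivial bound
$\Ninf(\lambda)\le1/\lambda$ predicts. The loss is caused by uniform subsampling
alone. If $k$ is infinitely smooth, the eigenvalues of $L_k$ decay faster than
every power, by Lemma~\ref{lem:poly}. For bounded noise and every $\epsilon>0$,
leverage score sampling then attains the error $n^{\epsilon-1}$ with
$n^\epsilon$ centers under the same density (cf.\ \cite[Theorem~1]{RCR}).
\end{rem}

Analytic kernels have $\Lambda=\infty$. If $\eta$ is log-normal, then $k$ is
infinitely smooth, $W(r)=\mathcal O(\ln^2r)$ and $\Lambda=0$. To locate the
transition, let
\[
\ell_*(r)\coloneqq\ln r\cdot\ln\ln r\cdot\ln\ln\ln r\cdots,
\]
where the product stops before the first factor below $1$. That is, $\ell_*=1$
on $[1,e]$, and $\ell_*(r)=\ln r\cdot\ell_*(\ln r)$ for $r>e$.

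\begin{prop}[Critical decay]\label{prop:crit}
If $W(r)\ge cr/\ell_*(r)$ for large $r$, then $\Lambda>0$. If
$W(r)=o(r/\ell_*(r))$, then $\Lambda=0$. There are infinitely smooth kernels
\eqref{eq:kernel} with $W(r)=o(r)$ of each of the following types:
\begin{enumerate}
\item $W(r)\asymp r/\ell_*(r)$ and $0<\Lambda<\infty$;
\item $\int_1^\infty W(r)r^{-2}dr=\infty$ and $\Lambda=0$.
\end{enumerate}
\end{prop}

The divergence of the integral in (ii) is the classical condition of
quasi-analyticity. So analyticity is not necessary for the Nystr\"om method, and
quasi-analyticity is not sufficient.

An exact criterion remains available without Assumption~\ref{asu}. For
$t\ge W(1)$ and $N\ge1$, let
\begin{equation}\label{eq:Gamma}
\Gamma(t,N)\coloneqq\int_1^\infty\big(W(r\wedge N)-t\big)_+\frac{dr}{r^2}
=\int_t^{t\vee W(N)}\frac{d\tau}{R(\tau)},
\qquad
\gamma(A)\coloneqq\liminf_{N\to\infty}\Gamma(A\ln N,N).
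\end{equation}
The two integrals agree by Fubini's theorem.

\begin{thm}[General criterion]\label{thm:general}
Let $k$ be any kernel \eqref{eq:kernel}. The Nystr\"om method is almost linear
for every almost everywhere positive density on $\X$ if and only if
$\gamma(A)>0$ for all $A>0$.
\end{thm}

The last result concerns the bound on $\Ninf$ itself, and the use of
regularization parameters below $1/n$.

\begin{thm}[Maximal marginal degrees of freedom]\label{thm:ninf}
Let $k$ be any kernel \eqref{eq:kernel}.
\begin{enumerate}
\item If $k$ is analytic and $p>0$ almost everywhere on $\X$, then
$\Ninf(\lambda)\le\lambda^{-o(1)}$ as $\lambda\to0$. Further,
$\Theta_n(n^{-b})\to0$ in probability for every $b>0$.
\item If $k$ is not analytic, there are a continuous density, positive except at
the origin, and a sequence $n\to\infty$ along which $\Ninf(1/n)=n^{1-o(1)}$.
Along this sequence, for every $b>1$, we have
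$\inf_{\lambda\le n^{-b}}\Theta_n(\lambda)\ge1-o(1)$ with probability tending to
one.
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) is a kernel version of the classical theorem of Erd\H os and
Tur\'an~\cite{ET} on almost everywhere positive weights. Part (ii) shows that
Theorem~\ref{thm:main}\,(i) cannot be obtained from a bound on $\Ninf$. For the
kernel of Proposition~\ref{prop:crit}\,(i), the sufficient condition
of~\cite{RCR} can demand $n^{1-o(1)}$ centers for a nearly parametric error,
although the method is almost linear.
\end{rem}

\section{Summary and future research}\label{sec:4}

When the density is bounded below, all infinitely smooth kernels
\eqref{eq:kernel} behave alike up to subpolynomial factors. Without this
hypothesis, those satisfying Assumption~\ref{asu} fall into three classes. For
analytic kernels, both consequences of~\cite{Dommel} persist for all positive
densities. For non-analytic kernels with $\Lambda>0$, only the almost linear
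running time persists. For $\Lambda=0$ both can fail.

Our lower bounds hold along subsequences, and \eqref{eq:lower} is restricted to
polynomially small $\lambda$. We do not know whether the latter restriction is
needed. Radial kernels outside the class \eqref{eq:kernel} also remain open,
since Proposition~\ref{prop:hole} uses that $k$ is analytic off the diagonal.

\section{Proofs}\label{sec:5}

We first show that a function vanishing at the centers is tiny on most of the
support, and that this smallness spreads over a distance of order $\Gamma$. We
then show that every function in $H_m$ is analytic, with a polynomial bound,
inside a gap wider than $\Gamma$. Such a function cannot approximate
$k_0=k(\cdot,0)$ well.

\subsection{Propagation of smallness}\label{sec:prop}

In Lemmas~\ref{lem:poly} and~\ref{lem:spread} we assume $W(r)/\ln r\to\infty$.
The constant $\tau_*$ is sufficiently large and depends only on the kernel.

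\begin{lem}\label{lem:poly}
Let $\|f\|_k\le1$, $\tau\ge\tau_*$, $y\in\R^d$ and $q\in\mathbb N$. There is a
real polynomial $Q$ of degree less than $q$ with
\[
|f(x)-Q(x)|\le e^{-\tau/3}+\big(eR(\tau)|x-y|/q\big)^q,\qquad x\in\R^d .
\]
In particular, $y=0$ and $q=\lceil e^2\sqrt d\,DR(\tau)+\tau\rceil$ give
$|f-Q|\le2e^{-\tau/3}$ on $\X$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\int_{|\xi|>R(\tau)}|\hat f|
\le\Big(e^{-3\tau/4}\int_{|\xi|>1}S(|\xi|)^{1/4}d\xi\Big)^{1/2}\le e^{-\tau/3}.
\]
In the integral over $|\xi|\le R(\tau)$, replace $e^{i\xi\cdot(x-y)}$ by its
Taylor polynomial of degree $q-1$. The error is at most $(R(\tau)|x-y|)^q/q!$,
because $\int|\hat f|\le1$. Finally, $q!\ge(q/e)^q$.
\end{proof}

Let $c_0\coloneqq e^{-5}/8$ and $c_1\coloneqq c_0/6$.

\begin{lem}\label{lem:spread}
Let $\|f\|_k\le1$, $4\tau_*\le t\le T$ and $O\coloneqq\{|f|>e^{-T/4}\}$. Suppose
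that the segments $I'\subset I$ satisfy $|O\cap I'|\le|I'|/4$ and
\begin{equation}\label{eq:Psi}
|O\cap I|<c_1\Psi(|I'|),\qquad\text{where}\quad
\Psi(l)\coloneqq\int_t^T\min\Big\{\frac1{R(\tau)},\frac l\tau\Big\}\,d\tau .
\end{equation}
Then $|f|\le e^{-t/64}$ on $I$.
\end{lem}

\begin{proof}
We begin with a single step. Let $\tau\ge\tau_*$ and let $J$ be a segment with
$|J|\le c_0\tau/R(\tau)$. We claim that
\begin{equation}\label{eq:step}
|f|\le e^{-\tau/4}\text{ on at least half of }J
\quad\Longrightarrow\quad |f|\le e^{-\tau/16}\text{ on }J .
\end{equation}
Apply Lemma~\ref{lem:poly} at the midpoint of $J$ with $q=\lceil\tau/16\rceil$.
On $J$ we obtain $|f-Q|\le e^{-\tau/3}+e^{-4q}\le2e^{-\tau/4}$. By
\eqref{eq:remez} with $b=1/2$, it follows that
$|f|\le5\cdot8^{\tau/16}e^{-\tau/4}$ on $J$. This proves \eqref{eq:step}, as
$\ln8<3$ and $\tau_*$ is large.

Now put $\tau_i\coloneqq4^{-i}T$, and let $j\ge1$ be the first index with
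$\tau_j<t$. Then $\tau_j\ge t/4\ge\tau_*$. Define
\[
O_i\coloneqq\{x\in I:|f(x)|>e^{-\tau_i/4}\},\qquad
h_i\coloneqq\min\{c_0\tau_i/R(\tau_i),|I'|\}.
\]
The sets $O_i$ decrease. Fix $1\le i\le j$. Non-overlapping segments of length
$h_i$ inside $I'$ cover at least half of $I'$, so one of them satisfies
$|O_i\cap J|\le h_i/2$. If all segments $J\subset I$ of length $h_i$ satisfy
this inequality, then $O_{i+1}$ is empty by \eqref{eq:step}. Otherwise, sliding
$J$ along $I$, we find a position with $|O_i\cap J|=h_i/2$. Then
$O_{i+1}\subset O_i\setminus J$ by \eqref{eq:step}, and
$|O_{i+1}|\le|O_i|-h_i/2$.

Consequently, if $O_{j+1}$ is not empty, then
$|O\cap I|\ge\frac12\sum_{i=1}^jh_i$. The integrand in \eqref{eq:Psi} decreases,
so its integral over $[\tau_i,4\tau_i]$ is at most $3h_i/c_0$. Hence
$|O\cap I|\ge c_1\Psi(|I'|)$, a contradiction. Thus
$|f|\le e^{-\tau_j/16}\le e^{-t/64}$ on $I$.
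\end{proof}

The next lemma supplies the segments.

\begin{lem}\label{lem:geo}
Let $O\subset\R^d$ be open.
\begin{enumerate}
\item Every $x\in\X$ lies on a segment $I\subset\X$ of length $D$ with
$|O\cap I|\le C\vol(O\cap\X)^{1/d}$.
\item Let $U$ be a ball with center $y$ and radius $\rho$ such that
$\vol(O\cap U)\le4^{-d-1}\vol U$. For every $x\in\R^d$ there are segments
$I'\subset I$ with $x\in I$, $|I|\le|x-y|+\rho$, $|I'|\ge\rho/14$ and
$|O\cap I'|\le|I'|/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The unit vectors $\omega$ with $x+[0,D]\omega\subset\X$ contain an orthant
of the sphere. Integrate in polar coordinates about $x$, and use
$\int_Er^{d-1}dr\ge|E|^d/d$ for $E\subset[0,\infty)$.

(ii) Let $l\coloneqq|x-y|+\rho$ and
$U'\coloneqq\{z:|z-y|<\rho/2,\ |z-x|\ge\rho/4\}$. Then
$\vol U'\ge4^{-d}\vol U$, and $l/7\le|z-x|\le l$ for $z\in U'$. The points
$z_s=z+s(z-x)$, $0\le s\le\rho/(2l)$, therefore form a segment $I'_z\subset U$ of
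length at least $\rho/14$. The map $z\mapsto z_s$ expands volumes, so for each
$s$ we have $z_s\in O$ on at most a quarter of $U'$. By Fubini's theorem, some
$z$ satisfies $|O\cap I'_z|\le|I'_z|/4$. Let $I$ join $x$ to the far end of
$I'_z$.
\end{proof}

\subsection{Random centers}

\begin{lem}\label{lem:gamma}
Under Assumption~\ref{asu}, $\gamma(A)=\Lambda$ for all $A>0$.
\end{lem}

\begin{proof}
If $k$ is analytic, then $W(r)\ge cr$ and $R(\tau)\le\tau/c$ for large
arguments, and both sides are infinite. Let $W(r)=o(r)$ and fix $K\ge1$. For
large $N$ we have $0\le W(K\ln N)\le A\ln N$. Hence $\Gamma(A\ln N,N)$ differs
from $\int_{K\ln N}^NW(r)r^{-2}dr$ by at most $A/K+W(N)/N$. Moreover,
$\int_{\ln N}^{K\ln N}W(r)r^{-2}dr\to0$. Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{prop}\label{prop:upper}
Suppose that $\gamma(A)>0$ for all $A>0$, and that either \emph{(a)}
Assumption~\ref{asu} holds, or \emph{(b)} $p>0$ almost everywhere on $\X$. Then
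$\Pr(\varepsilon_m\le m^{-A})\to1$ for every $A>0$, and the Nystr\"om method is
almost linear for $p$.
\end{prop}

\begin{proof}
As $\Gamma(t,N)>0$ implies $W(N)>t$, we have $W(r)/\ln r\to\infty$. Put
\[
N\coloneqq m^{1/(4d)},\qquad T\coloneqq W(N),\qquad
t\coloneqq64A\ln m=256\,dA\ln N .
\]
Then $T/\ln m\to\infty$. Throughout, $m$ is large.

\emph{Step 1: smallness on most of the support.}
Let $\mathcal V$ be the space of polynomials of degree less than
$\lceil e^2\sqrt d\,DN+T\rceil$. As $T\le CN^2$, we have
$\dim\mathcal V\le C\sqrt m$. Consider the random open set
\[
Z\coloneqq\Big\{x:\ Q(x)^2>\sum_{i\le m}Q(x_i)^2\text{ for some }Q\in\mathcal V\Big\}.
\]
We bound its mass by the usual leave-one-out argument. Let $\mathsf H$ be the
orthogonal projection of $\R^{m+1}$ onto
$\{(Q(x_i))_{i\le m+1}:Q\in\mathcal V\}$. If $x_{m+1}\in Z$, then
$\mathsf H_{m+1,m+1}>1/2$. The diagonal entries of $\mathsf H$ are nonnegative
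and identically distributed, and their sum is at most $\dim\mathcal V$. Thus
$\mathbb E\,P(Z)\le2\dim\mathcal V/(m+1)$, and $P(Z)\le m^{-1/4}$ with
probability tending to one. In Steps 1 and 2 we work on this event.

Let $\|f\|_k\le1$ with $f(x_1)=\dots=f(x_m)=0$. Lemma~\ref{lem:poly} gives
$Q\in\mathcal V$ with $|f-Q|\le2e^{-T/3}$ on $\X$. On $\X\setminus Z$ it follows
that $|f|\le2(1+\sqrt m)e^{-T/3}\le e^{-T/4}$. For $O=\{|f|>e^{-T/4}\}$ and
$G\coloneqq\{x\in\X:p(x)>0\}$ we conclude that
\begin{equation}\label{eq:small}
\vol(O\cap G)\le\vol\{0<p<m^{-1/8}\}+m^{-1/8}\longrightarrow0,
\end{equation}
uniformly in $f$.

\emph{Step 2: smallness on the whole support.}
In case (a), we have $\liminf_m\Psi(l)\ge\Lambda>0$ for every fixed $l>0$.
Indeed, if $k$ is analytic, then $\Psi(l)\ge\min\{c,l\}\ln(T/t)\to\infty$. If
$W(r)=o(r)$, then $\tau/R(\tau)\to0$, so $\Psi(l)=\Gamma(t,N)$ for large $m$, and
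Lemma~\ref{lem:gamma} applies.

Fix $\delta>0$ with $2\delta<c_1\Lambda$. Every ball about a point of $\supp P$
contains a Lebesgue density point of $G$. By compactness, finitely many balls of
radius $\delta$ about density points $y$ cover $\supp P$. For each such $y$, fix
a ball $U$ about $y$ of radius $\rho\le\delta$ with
$\vol(U\setminus G)\le4^{-d-2}\vol U$. By \eqref{eq:small},
Lemma~\ref{lem:geo}\,(ii) applies to all these balls for large $m$. Every
$x\in\supp P$ thus lies on a segment $I$ with $|I|\le2\delta<c_1\Psi(|I'|)$ and
$|O\cap I'|\le|I'|/4$. Lemma~\ref{lem:spread} gives
$|f(x)|\le e^{-t/64}=m^{-A}$.

In case (b), we have $\Psi(D)\ge\min\{D/2,\Gamma(2t,N)\}$. Indeed, if
$1/R(\tau')>D/\tau'$ for some $\tau'\in[2t,T]$, then the integrand of $\Psi(D)$
is at least $D/\tau'$ on $[\tau'/2,\tau']$. Otherwise it equals $1/R$ on
$[2t,T]$. So $\Psi(D)$ stays bounded away from zero, while $\vol(O\cap\X)\to0$ by
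\eqref{eq:small}. Lemma~\ref{lem:geo}\,(i) and Lemma~\ref{lem:spread} with
$I'=I$ give $|f|\le m^{-A}$ on $\X$. In both cases $\varepsilon_m\le m^{-A}$.

\emph{Step 3: the prediction error.}
Let $m=\lceil n^a\rceil$, $\lambda=m/n$ and
$\|f\|_*^2\coloneqq\frac1n\sum_{i\le n}f(x_i)^2+\lambda\|f\|_k^2$. Let $\bar f$
be the Nystr\"om estimator for the noiseless responses $f_0(x_i)$. Comparing it
with $\Pi_mf_0$ gives
\[
\frac1n\sum_{i\le n}(\bar f-f_0)(x_i)^2+\lambda\|\bar f\|_k^2
\le(\varepsilon_m^2+\lambda)\|f_0\|_k^2 ,
\]
and so $\|\bar f-f_0\|_*^2\le(2\varepsilon_m^2+4\lambda)\|f_0\|_k^2$. If $(g_l)$
is a basis of $H_m$ that is orthonormal for $\|\cdot\|_*$, the normal equations
give $f_{\lambda,m}-\bar f=\sum_l\big(\frac1n\sum_ie_ig_l(x_i)\big)g_l$. Hence
$\mathbb E\|f_{\lambda,m}-\bar f\|_*^2\le\sigma^2m/n$. Finally,
\eqref{eq:var} and \eqref{eq:conc} show that $\Theta_n(\lambda)\le1/2$ with
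probability tending to one. In that case $\|f\|_{L^2(P)}^2\le2\|f\|_*^2$ for all
$f\in\Hk$. Taking $A=1/a$ in Step 2 completes the proof.
\end{proof}

\subsection{Nystr\"om functions in a gap of the design}

Fix a smooth, even probability density supported in $B_{1/8}$, and let $u$ be its
convolution with itself. Put $\psi(x)\coloneqq\int e^{i\xi\cdot x}u(\xi)\,d\xi$.
This Schwartz function satisfies $0\le\psi\le1=\psi(0)$, and $\psi\ge1/2$ on
$B_4$. In Proposition~\ref{prop:hole} and Lemma~\ref{lem:nonapprox}, all
constants depend only on $d$ and $D$.

\begin{prop}\label{prop:hole}
There is $c_2>0$ with the following property. Let $0<\delta\le1$, and let
$x_1,\dots,x_m\in\X\setminus B_\delta$ have mutual distances at least $m^{-3}$.
Suppose that $N\ge2m^4$, $t\ge W(1)$ and $\Gamma(t,N)+1/N\le c_2\delta$. Then
every $g\in H_m$ is holomorphic near $\{z\in\mathbb C^d:|z|\le\delta/8\}$, and on
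this set
\[
|g(z)|\le CmN^de^{t/2}\|g\|_k .
\]
\end{prop}

\begin{proof}
Put $\rho\coloneqq\delta/8$, fix $|z|\le\rho$, and let
$F(x)\coloneqq\phi\big(d^{-1}\sum_l(x^{(l)}-z^{(l)})^2\big)$, where the
superscripts denote coordinates. The function $\phi$ is holomorphic and bounded
by $1$ in the right half plane. For real $|x|\ge\delta/2$ and complex
$|\zeta|\le\delta/4$, we have
$|\operatorname{Re}(x-\zeta)|>|\operatorname{Im}\zeta|$, so that
$\sum_l(x^{(l)}-\zeta^{(l)})^2$ lies in this half plane. This proves that $g$ is
holomorphic, and Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\partial_l^jF(x)|\le j!\,\rho^{-j},\qquad|x|\ge\delta/2 .
\end{equation}
It suffices to find $v$ in the complexification of $\Hk$ with $v(x_i)=F(x_i)$ for
all $i$ and $\|v\|_k\le CmN^de^{t/2}$. Indeed, $g=\sum_i\alpha_ik_{x_i}$ then
satisfies $|g(z)|=|\sum_i\alpha_iv(x_i)|\le\|g\|_k\|v\|_k$.

\emph{Step 1: a cutoff in space.}
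Let $\nu\coloneqq\lfloor(W(N)-t)_+\rfloor$. Put $r_i\coloneqq R(t+i)$ for
$1\le i\le\nu$, and $r_i\coloneqq N$ for $\nu<i\le\nu+d+1$. With
$c_u\coloneqq1\vee\max_l\|\partial_lu\|_{L^1}$, define
$a_i\coloneqq2e\sqrt d\,c_u/r_i$. These numbers are nonincreasing. Since
$\sum_i1/r_i\le\Gamma(t,N)+(d+1)/N$, a small $c_2$ ensures $\sum_ia_i\le\rho$.

Convolve the indicator function of the $\delta/4$-neighborhood of
$\X\setminus B_\delta$ with all the densities $a_i^{-d}u(\cdot/a_i)$. The result
$\chi$ is smooth and equals $1$ on $\X\setminus B_\delta$. It vanishes on
$B_{5\delta/8}$ and at distance more than $1$ from $\X$. Placing one derivative
on each of the first $j$ densities gives
\[
|\partial_l^j\chi|\le M_j\coloneqq\prod_{i\le j}\frac{c_u}{a_i},
\qquad0\le j\le\nu+d+1 .
\]
Monotonicity of the $a_i$ implies $M_iM_{j-i}\le M_j$. It also implies
$ia_i\le\rho$, and so $j!\rho^{-j}\le M_j$. By \eqref{eq:cauchy} and the Leibniz
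rule, $v_0\coloneqq\chi F$ satisfies $|\partial_l^jv_0|\le2^jM_j$. Integrating by
parts in a coordinate with $|\xi^{(l)}|\ge|\xi|/\sqrt d$, we obtain
\[
|\hat v_0(\xi)|\le C\prod_{i\le j}\frac{r_i}{e|\xi|},\qquad0\le j\le\nu+d+1 .
\]
Choose $j=\lfloor(W(|\xi|)-t)_+\rfloor$ if $|\xi|\le N$, and $j=\nu+d+1$
otherwise. In both cases $r_i\le|\xi|$ for $i\le j$. As $w_+\ge w/2$ for real
$w$, it follows that
\begin{equation}\label{eq:decay}
|\hat v_0(\xi)|\le
\begin{cases}
Ce^{(t-W(|\xi|))/2},&|\xi|\le N,\\
Ce^{(t-W(N))/2}\,(N/|\xi|)^{d+1},&|\xi|>N .
\end{cases}
\end{equation}

\emph{Step 2: a cutoff in frequency.}
Define $v_1$ by $\hat v_1=\hat v_0\mathbf 1_{B_N}$. By \eqref{eq:decay},
\[
\|v_1\|_k^2\le CN^de^t\qquad\text{and}\qquad
\sup|v_0-v_1|\le CN^de^{(t-W(N))/2}.
\]
To restore the values at the centers, let
\[
b_i(x)\coloneqq\psi(x-x_i)\prod_{j\ne i}
\sin\Big(\frac\pi2\,\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2}\Big).
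\]
Then $b_i(x_i)=1$, $b_i(x_j)=0$ for $j\ne i$, and $\|b_i\|_{L^2(\R^d)}\le C$. The
frequencies of $b_i$ have modulus at most $1+(m-1)\pi m^3/2\le N$. Hence
$\|b_i\|_k\le Ce^{W(N)/2}$. The function
$v\coloneqq v_1+\sum_i(v_0-v_1)(x_i)\,b_i$ has the required properties.
\end{proof}

A finite difference of high order separates $k_0$ from such holomorphic
functions.

\begin{lem}\label{lem:nonapprox}
Let $0<\delta\le1$. Suppose that $g$ is holomorphic near
$\{z\in\mathbb C^d:|z|\le\delta/8\}$ and bounded by $K$ on this set. Then, for
every $q\in\mathbb N$,
\[
C(q/\delta)^{d/2}\,\|g-k_0\|_{L^2(B_\delta)}\ge c\,e^{-W(64eq/\delta)}-e^{-2q}K .
\]
\end{lem}

\begin{proof}
Let $\rho\coloneqq\delta/8$ and $h\coloneqq\rho/(2eq)$, so that
$(q+1)h\le\rho/2$. With the first unit vector $\mathbf e$, define
\[
\Delta f(x)\coloneqq\tfrac14\big(2f(x)-f(x+h\mathbf e)-f(x-h\mathbf e)\big),
\qquad
\mu(f)\coloneqq\int(\Delta^qf)(hx)\,u(x)\,dx .
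\]
The functional $\mu$ involves only values in $B_{\rho/2}$. The absolute values
of the coefficients of $\Delta^q$ sum to one, and hence
$|\mu(f)|\le Ch^{-d/2}\|f\|_{L^2(B_\delta)}$. By Cauchy's estimate,
\[
|\mu(g)|\le(h/2)^{2q}\sup_{B_{\rho/2}}|\partial_1^{2q}g|
\le(2q)!\,(h/\rho)^{2q}K\le e^{-2q}K .
\]
On the other hand,
\[
\mu(k_0)=\int S(|\xi|)\,\sin^{2q}\big(h\xi^{(1)}/2\big)\,\psi(h\xi)\,d\xi
\]
has a nonnegative integrand. On the ball $|h\xi-\pi\mathbf e|\le1/(2\sqrt q)$,
its three factors are at least $S(4/h)$, $15/16$ and $1/2$. The radius of this
ball is $1/(2h\sqrt q)\ge1$. Thus $\mu(k_0)\ge cS(4/h)$, where
$4/h=64eq/\delta$.
\end{proof}

\subsection{Construction of the density}

Let $\delta_1\coloneqq\min\{D,1\}/2$ and $m_0\coloneqq1$. Given radii
$0<\delta_{j+1}\le\delta_j/2$ and integers $m_j\ge2m_{j-1}$ for $j\ge1$, define
\begin{equation}\label{eq:density}
p(x)\coloneqq\kappa\sum_{j\ge0}\frac1{m_j}
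\min\Big\{1,\Big(\frac{|x|}{\delta_{j+1}}-1\Big)_+\Big\},\qquad x\in\X,
\end{equation}
with a normalizing constant $\kappa$. This density is continuous, and positive
except at the origin. On $B_{\delta_j}$ the terms with index less than $j$
vanish, so $p\le2\kappa/m_j$ there. Therefore
\begin{equation}\label{eq:densprop}
m_jP(B_{\delta_j})\to0,\qquad\text{and}\qquad
p\ge\kappa/m_j\ \text{ on }\X\setminus B_{2\delta_{j+1}} .
\end{equation}

\begin{prop}\label{prop:lower}
Suppose that $A_0\coloneqq\inf\{A>0:\gamma(A)=0\}$ is finite. Then the conclusion
of Theorem~\ref{thm:main}\,(ii) holds with $n^{-a(1+8A_0)-o(1)}$ on the right
hand side of \eqref{eq:lower}.
\end{prop}

\begin{proof}
We choose $m_j$ and $\delta_{j+1}$ recursively. Fix $j\ge1$, and write
$\delta=\delta_j$ and $A=A_0+1/j$. As $\gamma$ is nonincreasing, $\gamma(A)=0$.
Let $N\to\infty$ along a sequence with $\Gamma(t,N)\to0$, where $t=A\ln N$. Put
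$m\coloneqq\lfloor(N/2)^{1/4}\rfloor$, so that $t=(4A+o(1))\ln m$.

Consider any $m$ centers in $\X\setminus B_\delta$ with mutual distances at
least $m^{-3}$, and any $g\in H_m$ with $\|g\|_k\le m^j$. For large $N$,
Proposition~\ref{prop:hole} allows us to apply Lemma~\ref{lem:nonapprox} with
$K=m^{s}$, where $s\coloneqq j+4d+2A+2$. Take
$q\coloneqq\lceil(s+4A)\ln m\rceil$, so that $e^{-2q}K\le m^{-8A-1}$. The number
$r\coloneqq64eq/\delta$ is $\mathcal O(\ln m)$ and lies in $[1,N]$. The first
integral in \eqref{eq:Gamma} shows that $\Gamma(t,N)\ge(W(r)-t)/r$, and thus
\[
W(r)\le t+r\,\Gamma(t,N)=(4A+o(1))\ln m .
\]
Lemma~\ref{lem:nonapprox} now gives
$\|g-k_0\|_{L^2(B_\delta)}^2\ge m^{-8A-o(1)}$, uniformly in the centers and in
$g$. We may therefore fix $m_j\ge2m_{j-1}$ such that, for $m=m_j$ and all such
centers and $g$,
\begin{equation}\label{eq:leb}
\|g-k_0\|_{L^2(B_{\delta_j})}^2\ge m_j^{-8A_0-9/j}.
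\end{equation}
Since $|g-k_0|\le m_j^j+1$, we can then fix $\delta_{j+1}\le\delta_j/2$ so small
that $B_{2\delta_{j+1}}$ contributes at most half of the right hand side of
\eqref{eq:leb} to the integral.

Let $p$ be the density \eqref{eq:density}. By \eqref{eq:densprop}, the points
$x_1,\dots,x_{m_j}$ avoid $B_{\delta_j}$ with probability tending to one. As $p$
is bounded, two of them are closer than $m_j^{-3}$ with probability at most
$Cm_j^{2-3d}\to0$. By \eqref{eq:densprop} and \eqref{eq:leb}, with probability
tending to one,
\begin{equation}\label{eq:final}
\|g-k_0\|_{L^2(P)}^2\ge\frac\kappa2\,m_j^{-1-8A_0-9/j}
\quad\text{for all }g\in H_{m_j}\text{ with }\|g\|_k\le m_j^j .
\end{equation}
Finally, take $n=\lfloor m_j^{1/a}\rfloor$. For $m\le\lceil n^a\rceil$ we have
$H_m\subset H_{m_j}$. Comparison with the zero function gives
$\lambda\|f_{\lambda,m}\|_k^2\le\frac1n\sum_iy_i^2$, which is bounded in
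probability. Thus, with probability tending to one,
$\|f_{\lambda,m}\|_k\le n^{b}\le m_j^j$ for all these $m$ and all
$\lambda\ge n^{-b}$. So \eqref{eq:final} applies to every estimator in
\eqref{eq:lower}.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:gamma}, the function $\gamma$ is constant with value $\Lambda$.
Part (i) is case (a) of Proposition~\ref{prop:upper}. Part (ii) is
Proposition~\ref{prop:lower} with $A_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Sufficiency is case (b) of Proposition~\ref{prop:upper}. If $\gamma(A)=0$ for
some $A$, apply Proposition~\ref{prop:lower} with $b=1$ and with $a$ so small
that $a(1+8A_0)<1-a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ninf}]
(i) Let $\|f\|_{L^2(P)}^2+\lambda\|f\|_k^2\le1$ and $L\coloneqq\ln(1/\lambda)$.
Apply Lemma~\ref{lem:poly} to $\sqrt\lambda f$ with $\tau=3L/2$. As
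$R(\tau)\le C\tau$, we obtain a polynomial $Q$ of degree at most $CL$ with
$|f-Q|\le2$ on $\X$. The set $O=\{|f|>L\}$ has $P(O)\le L^{-2}$. Thus
$\vol(O\cap\X)\le\vol\{x\in\X:p(x)<1/L\}+1/L\to0$. By Lemma~\ref{lem:geo}\,(i),
every $x\in\X$ lies on a segment on which $|Q|\le L+2$ outside a fraction $o(1)$,
uniformly in $f$ and $x$. Now \eqref{eq:remez} gives
$|f(x)|\le2+(L+2)e^{o(L)}$. The assertions follow from \eqref{eq:var} and
\eqref{eq:conc}.

(ii) Fix $r_0\ge1$ with $\psi\le1/e$ outside $B_{r_0}$. Given $\delta_j$, let
$r\to\infty$ along a sequence with $W(r)/r\to0$, and put
\[
q\coloneqq\lfloor r\delta_j/r_0\rfloor,\qquad
f(x)\coloneqq\psi(rx/q)^q,\qquad m\coloneqq\lfloor e^q\rfloor .
\]
Then $0\le f\le1=f(0)$, and $f\le1/m$ outside $B_{\delta_j}$. The transform
$\hat f$ is a probability density supported in $B_r$, so $f\ge1/2$ on $B_{1/r}$.
As $\|f\|_{L^2(\R^d)}\le C$, we also have $\|f\|_k^2\le Ce^{W(r)}$. Since
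$\ln m\sim r\delta_j/r_0$, we can fix $r\ge1/\delta_j$ so large that
$m\ge2m_{j-1}$, $\|f\|_k^2\le m^{1/j}$ and $r^d\le m^{1/j}$. Set
$f_j\coloneqq f$, $m_j\coloneqq m$ and $\delta_{j+1}\coloneqq1/(4r)$.

For the density \eqref{eq:density} and $n=m_j$, the relations
\eqref{eq:densprop} give
\[
cn^{-1-1/j}\le\|f_j\|_{L^2(P)}^2\le Cn^{-1}.
\]
Inserting $f_j$ in \eqref{eq:var} yields $cn^{1-1/j}\le\Ninf(1/n)\le n$. With
probability tending to one, the sample avoids $B_{\delta_j}$. In that case, for
all $\lambda\le n^{-b}$,
\[
\Theta_n(\lambda)\ge
\frac{\|f_j\|_{L^2(P)}^2-n^{-2}}{\|f_j\|_{L^2(P)}^2+n^{-b+1/j}}=1-o(1).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Let $\Phi(N)\coloneqq\int_1^Ndr/(r\ell_*(r))$. Substituting $w=\ln r$ on $[e,N]$
shows that $\Phi(N)=1+\Phi(\ln N)$ for $N\ge e$. Hence $\Phi(N)\to\infty$ and
\begin{equation}\label{eq:one}
\int_{\ln N}^N\frac{dr}{r\,\ell_*(r)}=1,\qquad N\ge e .
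\end{equation}
This proves the first two assertions.

For the examples, let $V(r)\coloneqq r/\ell(r)$, with $\ell=\ell_*$ in (i) and
$\ell=(1+\Phi)\ell_*$ in (ii). In the second case,
$\int_1^NV(r)r^{-2}dr=\ln(1+\Phi(N))\to\infty$. By \eqref{eq:one}, it therefore
suffices to construct a kernel with $W\asymp V$.

Both functions $\ell$ are continuous, piecewise smooth and nondecreasing, and
$r\ell'(r)/\ell(r)\to0$. So, on some interval $[\rho_0,\infty)$, the function
$V(r)/\sqrt r$ is nondecreasing and $V(r)/r$ is nonincreasing. Put
$\rho_j\coloneqq2^j\rho_0$. Let $\eta$ have masses proportional to
$e^{-V(\rho_j)}$ at the points $d\rho_j^2/(4V(\rho_j))$. By \eqref{eq:S},
\[
S(r)=c\sum_{j\ge0}\Big(\frac{V(\rho_j)}{\rho_j^2}\Big)^{d/2}
\exp\Big(-V(\rho_j)\Big(1+\frac{r^2}{\rho_j^2}\Big)\Big).
\]
For $r\ge\rho_0$, the two monotonicity properties give
$V(\rho_j)(1+r^2/\rho_j^2)\ge\max\{V(\rho_j),V(r)\}$. Bounding the maximum below
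by the mean, we find $S(r)\le Ce^{-V(r)/2}$. The term with $r\le\rho_j<2r$ gives
$S(r)\ge cr^{-d}e^{-4V(r)}$. As $V(r)\ge c\sqrt r$, we conclude that
$W\asymp V$ and that the kernel is infinitely smooth.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bach} F.~Bach. Sharp analysis of low-rank kernel matrix approximations.
In \emph{COLT}, 2013.
\bibitem{Bang} T.~Bang. The theory of metric spaces applied to infinitely
differentiable functions. \emph{Math.\ Scand.}, 1:137--152, 1953.
\bibitem{Belkin} M.~Belkin. Approximation beats concentration? An approximation
view on inference with smooth radial kernels. In \emph{COLT}, 2018.
\bibitem{Beurling} A.~Beurling. Quasianalyticity. In \emph{Collected Works},
vol.~1. Birkh\"auser, 1989.
\bibitem{Dommel} P.~Dommel. A bound on the maximal marginal degrees of freedom.
arXiv:2402.12885, 2024.
\bibitem{DP} P.~Dommel and A.~Pichler. On the approximation of kernel functions.
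arXiv:2403.06731, 2024.
\bibitem{ET} P.~Erd\H os and P.~Tur\'an. On interpolation III.
\emph{Ann.\ of Math.}, 41:510--553, 1940.
\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial
Differential Operators I}. Springer, 1983.
\bibitem{JAT} D.~Janz, A.~Akhavan, and A.~B.~Tsybakov. Maximum effective
dimension and information gain. arXiv:2608.24450, 2026.
\bibitem{KO} T.~Karvonen and C.~J.~Oates. Why not to use the Gaussian kernel.
arXiv:2608.26974, 2026.
\bibitem{NSV} F.~Nazarov, M.~Sodin, and A.~Volberg. Lower bounds for
quasianalytic functions, I. How to control smooth functions.
\emph{Math.\ Scand.}, 95:59--79, 2004.
\bibitem{Remez} E.~J.~Remez. Sur une propri\'et\'e des polyn\^omes de
Tchebycheff. \emph{Comm.\ Inst.\ Sci.\ Kharkov}, 13:93--95, 1936.
\bibitem{RCR} A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om
computational regularization. In \emph{NIPS}, 2015. arXiv:1507.04717.
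\bibitem{Schoenberg} I.~J.~Schoenberg. Metric spaces and completely monotone
functions. \emph{Ann.\ of Math.}, 39:811--841, 1938.
\bibitem{VB} E.~Vazquez and J.~Bect. Convergence properties of the expected
improvement algorithm with fixed mean and covariance functions.
\emph{J.\ Statist.\ Plann.\ Inference}, 140:3088--3095, 2010.
\bibitem{WS} C.~Williams and M.~Seeger. Using the Nystr\"om method to speed up
kernel machines. In \emph{NIPS}, 2000.
\bibitem{YPW} Y.~Yang, M.~Pilanci, and M.~J.~Wainwright. Randomized sketches for
kernels: Fast and optimal nonparametric regression.
\emph{Ann.\ Statist.}, 45:991--1023, 2017.
\bibitem{Yarotsky} D.~Yarotsky. Examples of inconsistency in optimization by
expected improvement. \emph{J.\ Global Optim.}, 56:1773--1790, 2013.
\end{thebibliography}
\end{document}
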